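# Ouroboros Traps: On Convergence to Saddle Points with Tied Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

The Ouroboros algorithm trains a language model split into $K$ modules. It updates the tied embedding with a fresh output gradient and a stale input gradient. We ask whether this can make saddle points attracting. It can, and we find the exact threshold. Let $C$ be the Jacobian of the normalized difference between the two embedding gradients. Every strict saddle is unstable when the stepsize satisfies $\gamma(K-1)\|C\|<2$, however large the Hessian of the loss is. The constant $2$ is optimal for every $K\ge2$. Above it, one tied scalar can make a saddle of any even Morse index attracting, while nondegenerate saddles of odd index remain unstable. We also construct a softmax language model on which the algorithm converges to a strict local maximum of the cross-entropy from an open set of initializations. Delaying the output gradient as much as the input gradient removes all such traps at every stepsize.

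## 1 Introduction

Language models often use one matrix as both input embedding and output projection [2]. When such a model is divided among devices, this matrix sits at both ends of the pipeline. Decoupled backpropagation [3] gives each module its own gradient delay, so a tied matrix has two delays. The Ouroboros algorithm of Yang et al. [1] averages the current output gradient with an input gradient that is $K-1$ steps old. Their analysis concerns convergence to critical points. We ask which critical points can be limits, and whether tying changes the answer.

Existing results suggest that saddles should be avoided. Gradient descent avoids strict saddles [4], and perturbed asynchronous methods escape them at small stepsizes [5, 6]. However, those methods apply complete partial derivatives of the loss. Ouroboros splits one partial derivative into two terms and applies them at different times. Neither term need be the gradient of any function of the tied parameters. They can also be large and nearly cancel, so the training loss does not reveal their size.

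We make three contributions. (*i*) We define a gain $\kappa$ from the imbalance of the two terms, and prove that a critical point of Morse index $\nu$ has at least $\nu$ unstable modes whenever $\kappa<1$. No bound on the Hessian is needed. (*ii*) We prove that this threshold is exact for every pipeline depth and every positive even index. For a generic saddle of any prescribed loss, parity decides whether tying can make it attracting. (*iii*) We exhibit an attracting local maximum in a tied softmax model.

## 2 Preliminary and Related Works

Let $F(V_i,w,V_o)$ be the loss of a network with input embedding $V_i\in\mathbb R^m$, output projection $V_o\in\mathbb R^m$ and other weights $w$. The weights form groups $\mathcal G(1),\dots,\mathcal G(K)$. Put $\tau=K-1\ge1$. With full gradients and fixed stepsize $\gamma>0$, Algorithm 1 of [1] is

$$
w^{t+1}_{\mathcal G(k)}=w^t_{\mathcal G(k)}-\gamma\nabla_{\mathcal G(k)}F^{t-K+k},\qquad
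V^{t+1}=V^t-\frac\gamma2\left(\nabla_{V_o}F^t+\nabla_{V_i}F^{t-\tau}\right).\tag{1}
$$

A superscript $t$ on $F$ means evaluation at $(V^t,w^t,V^t)$. An update that refers to a negative time is skipped.

We use coordinates $x=(v,w)\in\mathbb R^n$ with $v=\sqrt2V$, and call $f(x)=F(V,w,V)$ the *tied loss*. The *index* of a critical point of $f$ is the number of negative eigenvalues of its Hessian. A *strict saddle* is a critical point of positive index.

### 2.1 Stale Gradients

Wang et al. [5] and Bornstein et al. [6] bound the time that perturbed asynchronous methods need to reach second-order stationary points. Both restrict the stepsize in terms of the smoothness of the loss and the delay. Yu et al. [7] study how staleness changes the speed of escape. Recent pipeline analyses allow stage-dependent delays [8]. These analyses do not split the derivative of a shared weight between two delays. Lopardo et al. [9] observe that the two embedding gradients are unbalanced in actual training. SGD can converge to a local maximum because of its sampling noise [10], whereas the effect studied here is deterministic.

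### 2.2 Delayed Feedback Control

Pyragas [11] proposed stabilizing a system by feeding back the difference between its current and delayed states. Section 3 shows that (1) contains such a term. The *odd-number limitation* [12, 13] says that this feedback cannot remove an odd number of real unstable modes. Kokame et al. [14] proved a converse for continuous-time systems by approximating derivative feedback. Parts (a) and (b) of Theorem 2 adapt these two ideas.

De Wolff and Schneider [15] exclude stabilization of any number of real unstable modes when the gain commutes with the linearization. Our Theorem 1 treats noncommuting gains, for gradient systems with coordinate-dependent delays. To our knowledge, this theorem and its sharpness are new, as is the connection with weight tying.

## 3 Tied Embeddings as Delayed Feedback

### 3.1 The Imbalance

Define the *imbalance*

$$
b(x)=\tfrac1{\sqrt2}\left(\nabla_{V_i}F-\nabla_{V_o}F\right)(V,w,V).
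$$

Since $\nabla_vf=(\nabla_{V_i}F+\nabla_{V_o}F)/\sqrt2$, the embedding update becomes

$$
v^{t+1}=v^t-\frac\gamma2\left(\nabla_vf(x^t)+\nabla_vf(x^{t-\tau})\right)+\frac\gamma2\left(b(x^t)-b(x^{t-\tau})\right).\tag{2}
$$

The last term is a delayed feedback. It vanishes on constant trajectories, and it is not determined by $f$.

### 3.2 Characteristic Roots

Fix a critical point $x^*$ and let $H=\nabla^2f(x^*)$. Let $C$ be the $n\times n$ matrix whose first $m$ rows are the Jacobian of $b$ at $x^*$ and whose other rows are zero. The gain matrix and the *gain* are

$$
B=\frac{\gamma\tau}2C,\qquad \kappa=\|B\|,
$$

where the norm is the spectral norm. Write $d_j\in\{0,\dots,\tau\}$ for the delay of coordinate $j>m$, and put

$$
a(z)=\frac{1+z^{-\tau}}2,\qquad q(z)=\frac1\tau\sum_{j=1}^\tau z^{-j},\qquad
D(z)=\operatorname{diag}\left(a(z)I_m,z^{-d_{m+1}},\dots,z^{-d_n}\right).
$$

For $|z|\ge1$ we have $|q|\le1$ and $\|D\|\le1$. The sequence $z^ty$ solves the linearization of (1) exactly when $\Delta(z)y=0$, where

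$$
\Delta(z)=(z-1)\left(I-q(z)B\right)+\gamma D(z)H.\tag{3}
$$

The nonzero zeros of $\det\Delta$ are the *characteristic roots*. We call $x^*$ *attracting* if all roots satisfy $|z|<1$, and *unstable* if some root satisfies $|z|>1$.

**Aligned updates.** Replacing $\nabla_{V_o}F^t$ by $\nabla_{V_o}F^{t-\tau}$ in (1) gives $v^{t+1}=v^t-\gamma\nabla_vf(x^{t-\tau})$. The embedding is then an ordinary block with delay $\tau$. This *aligned* variant, like an untied network, is the case $m=0$, $B=0$ of (3).

## 4 Convergence Analysis

All proofs are in the appendix. We allow a perturbation $\xi^t\in\mathbb R^n$ to be added to $x^{t+1}$ at each step. The first assumption holds throughout, and the second is used only where stated.

**Assumption 1 (Regularity).** $F$ is twice continuously differentiable.

**Assumption 2 (Perturbations).** The vectors $x^0,\xi^0,\xi^1,\dots$ are independent, and each $\xi^t$ has a density.

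These perturbations may be arbitrarily small and may decay arbitrarily fast. A standard argument connects the roots to the nonlinear iteration.

**Lemma 1.**

(a) *Let $x^*$ be attracting and let $U$ be a neighborhood of it. If $\|x^0-x^*\|$ and $\sup_t\|\xi^t\|$ are small enough, all iterates lie in $U$. If also $\xi^t\to0$, then $x^t\to x^*$.*

(b) *Under Assumption 2, the iterates almost surely do not converge to any unstable critical point.*

Part (a) covers the unperturbed algorithm. It also shows that small bounded noise cannot release the iterates from an attracting saddle.

### 4.1 Gain Below One

**Theorem 1.** *Let $x^*$ be a critical point of index $\nu$, possibly degenerate. If $\kappa<1$, then at least $\nu$ characteristic roots, counted with multiplicity, satisfy $|z|>1$.*

The matrix $\gamma H$ may be arbitrarily large, so this does not follow by perturbing gradient descent. Other roots may cross the unit circle as the parameters vary. The proof isolates a factor of $\det\Delta$ that belongs to negative curvature, and shows that its zeros cannot leave a sector outside the unit disc.

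**Remark 1.** Suppose that $b$ is $L_b$-Lipschitz and Assumption 2 holds. By Theorem 1 and Lemma 1, convergence to a strict saddle has probability zero whenever

$$
\gamma(K-1)L_b<2.
$$

Any Lipschitz constant of $\nabla F$ can serve as $L_b$. For untied networks and for the aligned variant, the conclusion holds for every $\gamma$ and $K$. Thus making one gradient *more* stale removes all attracting strict saddles.

### 4.2 Gain Above One

When the tied loss is flat, the feedback in (2) acts as a possibly nonsymmetric preconditioner $(I-B)^{-1}$. The next lemma makes this precise.

**Lemma 2.** *Suppose that $\gamma H=\varepsilon H_0$ and $B=B_\varepsilon\to B_0$ as $\varepsilon\downarrow0$. Assume that $B_0$ has spectral radius below one, and that every zero of*

$$
P(s)=\det\left(s(I-B_0)+H_0\right)
$$

*has negative real part. Then all characteristic roots satisfy $|z|<1$ for sufficiently small $\varepsilon>0$.*

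To describe losses $F$ with a given tied loss, extend the coordinates to untied parameters by $x=((V_i+V_o)/\sqrt2,w)$. Put $u=(V_{i,1}-V_{o,1})/\sqrt2$. For every $c\in\mathbb R^n$, the function

$$
F=f(x)+\frac2{\gamma\tau}\,u\,c^\top(x-x^*)\tag{4}
$$

has tied loss $f$. Its gain matrix is $B=ec^\top$, where $e$ is the first coordinate vector. Only one embedding coordinate has a nonzero imbalance.

**Theorem 2.** *Fix $K\ge2$, $n\ge m\ge1$ and any assignment of the weights $w$ to modules. In (a) and (b), let $x^*$ be a nondegenerate strict saddle of index $\nu$ of a $C^2$ function $f$.*

(a) *If $\nu$ is odd, then $x^*$ is unstable for every $F$ with tied loss $f$ and every $\gamma$.*

(b) *Let $\nu$ be even. Suppose that the negative eigenvalues of $H$ are simple and that none of their eigenvectors is orthogonal to $e$. Then there is a vector $c$ such that $x^*$ is attracting for (4) for all sufficiently small $\gamma$.*

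(c) *For every even $\nu$ with $2\le\nu\le n$, every $\gamma>0$ and every $\kappa_0>1$, there is a quadratic $F$ with an attracting nondegenerate saddle of index $\nu$ and gain $\kappa<\kappa_0$. The unperturbed algorithm converges to it from every initial point. Moreover, $\gamma\|H\|$ can be made arbitrarily small.*

**Remark 2.** By Theorems 1 and 2(c), the infimum of $\kappa$ over attracting saddles of any fixed positive even index is exactly one, for every $K$. Part (c) also shows that no condition of the form $\gamma\|\nabla^2f\|\le\delta(K)$, with $\delta(K)>0$, guarantees saddle avoidance. The hypotheses on $H$ in (b) hold on an open dense set of Hessians of index $\nu$.

## 5 A Language Model Example

The imbalance in (4) is added by hand. We now show that it can also arise from the softmax loss itself.

Consider two tokens with scalar embeddings, and a frozen body $\varphi:\mathbb R\to\mathbb R$ between the embedding and the projection. The logit of token $l$ after token $j$ is $V_{o,l}\varphi(V_{i,j})$. If token 1 follows token $j$ with probability $p_j$, the cross-entropy summed over the two contexts is

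$$
F(V_i,V_o)=\sum_{j=1}^2\ell_j\big((V_{o,1}-V_{o,2})\varphi(V_{i,j})\big),\qquad
\ell_j(s)=\log(1+\exp s)-p_js.\tag{5}
$$

**Theorem 3.** *For every $K\ge2$ and $\gamma>0$, there are $p_1,p_2\in(0,1)$ and a polynomial $\varphi$ of degree at most five such that the tied loss of (5) has an attracting critical point with negative definite Hessian.*

By Lemma 1, Ouroboros converges to this strict local maximum from an open set of initial embeddings. By Theorem 1, the same point is unstable for the aligned variant.

## 6 Conclusions

Giving the two uses of a tied embedding different delays changes which critical points attract. Strict saddles remain unstable below $\gamma(K-1)\|C\|=2$, and saddles of every even index can attract just above it. The threshold depends on the gradient imbalance and not on the curvature of the training loss.

The results concern fixed stepsizes and full gradients with additive perturbations. They do not cover Adam or bound escape times. Our examples depend on the stepsize, as they must, since any fixed strict saddle is unstable for small enough $\gamma$. We have not tested whether such traps occur in large Transformers.

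## Appendix: Proof

### Proof to Lemma 1

For $t\ge\tau$, let $X^t=(x^t,\dots,x^{t-\tau})$. Then $X^{t+1}=\Phi(X^t)+J\xi^t$, where $\Phi$ is $C^1$ and $J\xi=(\xi,0,\dots,0)$. Let $A$ be the Jacobian of $\Phi$ at its fixed point $X^*=(x^*,\dots,x^*)$. For $z\ne0$,

$$
(zI-A)X=J\xi\iff X=(y,z^{-1}y,\dots,z^{-\tau}y)\ \text{ with }\ \Delta(z)y=\xi.\tag{6}
$$

In particular, the nonzero eigenvalues of $A$ are the characteristic roots.

(a) In a suitable norm, $\Phi$ is a contraction with factor $\lambda<1$ on all small balls about $X^*$. There,

$$
\|X^{t+1}-X^*\|\le\lambda\|X^t-X^*\|+\|J\xi^t\|.
$$

The initial history $X^\tau$ depends continuously on $x^0,\xi^0,\dots,\xi^{\tau-1}$. It equals $X^*$ when $x^0=x^*$ and these perturbations vanish. Both claims follow.

(b) We combine an invariant cone with a two-trajectory comparison in the spirit of [16]. Let $x^*$ be unstable. Split the state space into $A$-invariant subspaces $E_+\oplus E_-$, for eigenvalues of modulus greater than one and at most one, respectively.

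By (6), the first block of $(zI-A)^{-1}J$ is $\Delta(z)^{-1}$, which has a pole in $|z|>1$. Hence $J\xi_*\notin E_-$ for some $\xi_*\in\mathbb R^n$.

Choose norms on $E_\pm$ and numbers $1<\lambda_-<\lambda_+$ such that $\|AX_+\|\ge\lambda_+\|X_+\|$ and $\|AX_-\|\le\lambda_-\|X_-\|$. Rescale the norm on $E_+$ so that $J\xi_*$ lies in the cone $\{\|X_-\|\le\|X_+\|\}$. Use the maximum of the two norms on the whole space.

Take an open ball $\mathcal B$ about $X^*$ on which $\Phi-A$ has Lipschitz constant at most $(\lambda_+-\lambda_-)/2$. If the difference of two points of $\mathcal B$ lies in the cone, then so does the difference of their images. Its norm grows by a factor of at least $(\lambda_++\lambda_-)/2>1$.

Fix $T\ge\tau$, and condition on $X^T$ and $(\xi^t)_{t>T}$. Two values of $\xi^T$ that differ by a nonzero multiple of $\xi_*$ cannot both keep $X^t$ in $\mathcal B$ for all $t>T$. The Borel set of values that do so therefore meets each line parallel to $\xi_*$ at most once. It is null by Fubini's theorem. Taking a union over $T$, the probability of eventually remaining in $\mathcal B$ is zero. Countably many such balls cover the states $X^*$ of all unstable critical points. ∎

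### Proof to Theorem 1

Assume $\nu\ge1$, and consider the region

$$
\Omega=\{r\exp(i\theta):r\ge1,\ |\theta|\le\pi/(2\tau)\}.
$$

On $\Omega$ we have $\operatorname{Re}a\ge1/2$, so $D$ is invertible. Define

$$
\psi=\frac{z-1}a,\qquad N=aD^{-1}-qB.
$$

Only the first $m$ rows of $B$ can be nonzero, so $DB=aB$. Therefore

$$
\Delta=D(\psi N+\gamma H).\tag{7}
$$

For a unit vector $y=(y_v,y_w)\in\mathbb C^n$, put $\omega=2\|y_v\|^2+\|y_w\|^2=1+\|y_v\|^2$. Then

$$
|y^*By|\le\kappa\|y_v\|\le\kappa\omega/2.\tag{8}
$$

**Step 1: $\operatorname{Re}y^*Ny>0$ on $\Omega$.** The diagonal entries of $aD^{-1}$ are $1$ on the embedding, and $(z^d+z^{d-\tau})/2$ on a coordinate with delay $d$. Let $p=d/\tau$ and $R=r^\tau$. Concavity gives $\cos(p\pi/2)\ge1-p$ for all $p\in[0,1]$. By the weighted arithmetic–geometric mean inequality,

$$
\operatorname{Re}(z^d+z^{d-\tau})\ge(1-p)R^p+pR^{p-1}\ge1.
$$

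Together with (8), this yields $\operatorname{Re}y^*Ny\ge(1-\kappa)\omega/2>0$.

**Step 2: $\psi\,y^*Ny$ is never a positive real number on $\partial\Omega$.** By conjugation we may assume $\theta\ge0$. At $z=1$ we have $\psi=0$. Elsewhere on the arc $r=1$,

$$
\arg\psi=\frac\pi2+\frac{(\tau+1)\theta}2\in(\pi/2,\pi].
$$

By Step 1, the product then has argument in $(0,3\pi/2)$.

It remains to treat the ray $\theta=\pi/(2\tau)$, where $z^\tau=iR$. Put $\zeta=\tau(z-1)$ and $\delta=y^*D^{-1}y$. Then

$$
\tau\psi\,y^*Ny=\zeta\delta-2\,\frac{iR-1}{iR+1}\,y^*By.
$$

By (8), the last term has modulus at most $\kappa\omega<\omega$. So it suffices to show that $\zeta\delta$ has distance at least $\omega$ from $[0,\infty)$.

The diagonal entries of $D^{-1}$ are $1/a=2(R^2+iR)/(R^2+1)$ and the numbers $z^d$. All lie in the closed first quadrant. The sum of real and imaginary parts is at least $2$ for $1/a$, and at least $1$ for $z^d$. Hence

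$$
\operatorname{Re}\delta\ge0,\qquad\operatorname{Im}\delta\ge0,\qquad\operatorname{Re}\delta+\operatorname{Im}\delta\ge\omega.
$$

Since $r\ge1$, we also have

$$
\operatorname{Im}\zeta\ge\tau\sin\frac\pi{2\tau}\ge1,\qquad|\zeta|\ge2\tau\sin\frac\pi{4\tau}\ge\sqrt2.
$$

Let $\alpha=\arg\zeta\in(0,\pi)$. If $\alpha\le\pi/4$, then $\operatorname{Re}\zeta\ge\operatorname{Im}\zeta\ge1$, and so $\operatorname{Im}(\zeta\delta)\ge\omega$. If $\alpha>\pi/4$, consider the real linear functional $s\mapsto\operatorname{Re}(s\exp(-i\alpha-i\pi/4))$. It has norm one and is nonpositive on $[0,\infty)$. Its value at $\zeta\delta$ is

$$
|\zeta|(\operatorname{Re}\delta+\operatorname{Im}\delta)/\sqrt2\ge\omega.
$$

In both cases the distance is at least $\omega$.

**Step 3: $N^{-1}H$ has exactly $\nu$ eigenvalues with negative real part.** This is a classical inertia theorem [17], and we include the argument. If $Hy=\mu Ny$ with $\|y\|=1$, then

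$$
\mu=\frac{y^*Hy}{y^*Ny}.
$$

By Step 1, $\operatorname{Re}\mu$ has the sign of $y^*Hy$, and zero is the only possible eigenvalue on the imaginary axis. It is semisimple, because $Hy=0$ and $Hy'=Ny$ would give $y^*Ny=y^*Hy'=0$. Its multiplicity is thus $\dim\ker H$.

These facts hold along the whole segment from $N$ to $I$. No eigenvalue can therefore enter or leave the open left half-plane along it, which proves the claim.

**Step 4: counting zeros.** Let $\mu_1(z),\dots,\mu_\nu(z)$ be the eigenvalues from Step 3, and set

$$
g(z)=\prod_{j=1}^\nu\left(\psi(z)+\gamma\mu_j(z)\right).
$$

Locally, a fixed contour in the open left half-plane encloses exactly these eigenvalues. The associated spectral projection shows that $g$ is continuous on $\Omega$ and holomorphic in its interior. The same holds for the product over the remaining eigenvalues. By (7), $\det\Delta$ is $g$ times a holomorphic function.

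If $g(z)=0$, a corresponding unit eigenvector satisfies $\psi\,y^*Ny=-\gamma y^*Hy>0$. By Step 2, $g$ has no zero on $\partial\Omega$. It also has no zero with $|z-1|>\gamma\|H\|/(1-\kappa)$, since (3) is invertible there.

Now shrink $B$ linearly to zero, and conjugate $H$ along a path of rotations to a diagonal matrix. Steps 1–3 and the bound on the zeros hold throughout, and $g$ varies continuously. By Rouché's theorem on a large bounded part of $\Omega$, the number of zeros of $g$ in the interior of $\Omega$ is constant. At the end of the deformation,

$$
g(z)=\prod_{j:\,H_{jj}<0}\frac{z-1+\gamma D_{jj}(z)H_{jj}}{a(z)}.
$$

Each of these $\nu$ factors is negative at $z=1$ and positive for large real $z$, so it vanishes in $(1,\infty)$. The original $g$, and hence $\det\Delta$, has at least $\nu$ zeros with $|z|>1$. ∎

### Proof to Lemma 2

Suppose that roots $z_\varepsilon$ with $|z_\varepsilon|\ge1$ exist along a sequence $\varepsilon\downarrow0$. The matrix $I-qB_0$ is invertible for every $q$ in the closed unit disc. By compactness, there is $M$ such that $\|(I-qB_\varepsilon)^{-1}\|\le M$ on that disc for small $\varepsilon$.

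Equation (3) then gives $|z_\varepsilon-1|\le\varepsilon M\|H_0\|$. Along a subsequence, $s_\varepsilon=(z_\varepsilon-1)/\varepsilon$ converges to some $s$. From $|1+\varepsilon s_\varepsilon|\ge1$ we obtain $\operatorname{Re}s\ge0$. Since $q(1)=1$ and $D(1)=I$, the singular matrices $\Delta(z_\varepsilon)/\varepsilon$ converge to $s(I-B_0)+H_0$. Thus $P(s)=0$, a contradiction. ∎

### Proof to Theorem 2

(a) We have $\det\Delta(1)=\gamma^n\det H<0$, while $\det\Delta(z)\to+\infty$ as real $z\to+\infty$. So there is a root in $(1,\infty)$.

(b) Let $-\lambda_1,\dots,-\lambda_\nu$ be the negative eigenvalues of $H$, with orthonormal eigenvectors $y_j$. Choose $\Lambda>\max_j\lambda_j$, and put

$$
Q(s)=\prod_{j=1}^\nu\frac{1+s/\Lambda}{1-s/\lambda_j}.
$$

The partial fraction expansion of $(1-Q(s))/s$ gives

$$
Q(s)=1-\sum_{j=1}^\nu\frac{\beta_js}{s-\lambda_j},\qquad
\beta_j=\left(1+\frac{\lambda_j}\Lambda\right)^\nu\prod_{l\ne j}\frac{\lambda_l}{\lambda_l-\lambda_j}.\tag{9}
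$$

Take $c=\sum_j\beta_jy_j/(e^\top y_j)$ and $B_0=ec^\top$. Because $\nu$ is even, the only nonzero eigenvalue of $B_0$ is

$$
c^\top e=\sum_j\beta_j=1-Q(\infty)=1-\prod_j\frac{\lambda_j}\Lambda\in(0,1).
$$

By the matrix determinant lemma,

$$
\det\left(s(I-B_0)+H\right)=\det(sI+H)\left(1-s\,c^\top(sI+H)^{-1}e\right)=\det(sI+H)\,Q(s).
$$

The zeros of this polynomial are $-\Lambda$ and the negatives of the positive eigenvalues of $H$. Lemma 2 applies with $H_0=H$ and $\varepsilon=\gamma$.

(c) In (9), take $\Lambda=1$ and $\lambda_j=\eta^{\nu+1-j}$ with $0<\eta<1$. Every $\beta_j$ is nonzero. As $\eta\downarrow0$, the factor $\lambda_l/(\lambda_l-\lambda_j)$ tends to one for $l>j$ and to zero for $l<j$. Hence $S=\sum_j|\beta_j|\to1$. Fix $\eta$ with $S<\kappa_0$.

Choose an orthonormal basis $y_1,\dots,y_n$ with $e^\top y_j=\sqrt{|\beta_j|/S}$ for $j\le\nu$. This is possible because any unit vector is the first row of an orthogonal matrix. Let $H_0y_j=-\lambda_jy_j$ for $j\le\nu$, and $H_0y_j=y_j$ otherwise. The vector $c$ constructed in (b) for $H_0$ satisfies

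$$
\|c\|^2=\sum_{j\le\nu}\frac{\beta_j^2S}{|\beta_j|}=S^2.
$$

Use (4) with $x^*=0$ and $f(x)=\varepsilon x^\top H_0x/(2\gamma)$. The gain is $S<\kappa_0$, and Lemma 2 shows that the origin is attracting for all small $\varepsilon$. The iteration is linear, so it converges from every initial point. Finally, $\gamma\|H\|\le\varepsilon$. ∎

### Proof to Theorem 3

It suffices to treat one stepsize $\gamma_0$. Indeed, replacing $\varphi$ by $\lambda^{-1}\varphi(\cdot/\lambda)$ replaces $F$ by $F(V_i/\lambda,V_o/\lambda)$. In the variable $V/\lambda$, stepsize $\gamma$ then acts as stepsize $\gamma/\lambda^2$.

**The critical point.** Let $\rho>1$ solve $\rho-1/\rho=12$. Put $\mathbf k=(1,-1)^\top$, $\mathbf 1=(1,1)^\top$ and $V^*=(1,0)^\top$. For a small $\sigma>0$, let $h=\ell_j''(\sigma)>0$, which does not depend on $p_j$. Prescribe

$$
\varphi(1)=\varphi(0)=\sigma,\qquad\varphi'(1)=-(1+\rho)\sigma,\qquad\varphi'(0)=(1+\rho)\sigma/\rho.
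$$

For a parameter $r$, define $p_1,p_2$ by $\ell_1'(\sigma)=r$ and $\ell_2'(\sigma)=\rho r$. At $V_i=V_o=V^*$,

$$
\nabla_{V_o}F=(1+\rho)r\sigma\,\mathbf k=-\nabla_{V_i}F.
$$

Thus $V^*$ is a critical point of the tied loss for every $r$.

**The Hessian.** At this point,

$$
\frac{\partial\nabla_{V_o}F}{\partial V_o}=2h\sigma^2\mathbf k\mathbf k^\top,\qquad
\frac{\partial\nabla_{V_o}F}{\partial V_i}=\mathbf ky^\top,\qquad
y=(1+\rho)\sigma\begin{pmatrix}-h\sigma-r\\ h\sigma/\rho+r\end{pmatrix}.
$$

In the coordinate $v=\sqrt2V$, the Hessian of the tied loss is therefore given by

$$
2H=2h\sigma^2\mathbf k\mathbf k^\top+\mathbf ky^\top+y\mathbf k^\top+\operatorname{diag}\left(h\varphi'(1)^2+r\varphi''(1),\ h\varphi'(0)^2+\rho r\varphi''(0)\right).
$$

The off-diagonal entry of $2H$ is $2(1+\rho)\sigma(r-r_0)$, where

$$
r_0=-\frac{h\sigma(\rho+1/\rho)}{2(1+\rho)}\ne0.
$$

At $r=r_0$, both $p_j$ tend to $1/2$ as $\sigma\downarrow0$. Fix $\sigma$ so that they lie in $(0,1)$ for all $r$ near $r_0$.

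The parameter $r$ sets the off-diagonal entry of $H$. Since $r\ne0$, the values $\varphi''(1)$ and $\varphi''(0)$ then set the diagonal entries freely. Hermite interpolation supplies a polynomial of degree at most five with these six prescribed values. So every sufficiently small symmetric matrix occurs as $H$, and $r\to r_0$ as $H\to0$.

**The gain.** Since $b=\nabla_vf-\sqrt2\,\nabla_{V_o}F$, we have

$$
C=H-\mathbf k(2h\sigma^2\mathbf k+y)^\top.
$$

At $r=r_0$ we get $y=-h\sigma^2(7,5)^\top$. Choose $\gamma_0=1/(2\tau h\sigma^2)$. Then $B\to B_0=-\tfrac14\mathbf k(\mathbf k-6\cdot\mathbf 1)^\top$ as $H\to0$. In the orthonormal basis $\mathbf k/\sqrt2,\ \mathbf 1/\sqrt2$, we have

$$
B_0=\begin{pmatrix}-1/2&3\\0&0\end{pmatrix},\qquad\text{and we choose}\qquad
H_0=\begin{pmatrix}-10&9\\9&-10\end{pmatrix}.
$$

The matrix $H_0$ is negative definite, $B_0$ has spectral radius $1/2$, and

$$
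\det\left(s(I-B_0)+H_0\right)=\tfrac32s^2+2s+19.
$$

Both zeros have real part $-2/3$. Taking $H=\varepsilon H_0/\gamma_0$ with $\varepsilon$ small, Lemma 2 shows that the local maximum is attracting. ∎
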